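# IMPROVED M-ESTIMATES IN CONVEX MINIMIZATION WITH MANY PARAMETERS – THE SHARP DIMENSION RANGE FOR A SMOOTH EXPECTED SCORE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m(z,\vartheta)$ be convex, but possibly nonsmooth, in $\vartheta\in\mathbb R^k$, and let side information be given by $E(u(Z))=0$. For fixed $k$, Tan and Peng showed that the minimizer of the empirical likelihood weighted criterion is asymptotically linear with a reduced variance. We obtain their expansion for a fixed number of linear combinations of the parameter when $k$ grows with the sample size $n$. We assume that the subgradients have bounded covariance matrices and are mean-square continuous at the true value, that their expectation has there a well-conditioned Taylor expansion of order $s$ with dimension-free constants, and that $u$ meets a moment condition. For $s>1$ the expansion then holds when $k=o(n^{1-1/s})$, and no estimator attains it throughout this class in a larger range. Our estimator combines finitely many weighted convex minimizers on affine subspaces. The theorem of Tan and Peng is contained in the case $s=1$. The unmodified minimizer can fail to be asymptotically normal, under every nonrandom centering and scaling, once $k$ is of order $\sqrt n$. Quantile regression is treated as an application.

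*Keywords and phrases:* convex criterion, empirical likelihood, increasing dimension, minimax rate, polarization, quantile regression, side information.

## 1. Introduction

Empirical likelihood (EL), due to Owen [14], turns moment restrictions into probability weights on the observations. Qin and Lawless [18] showed that it yields efficient point estimates. When the restrictions do not involve the parameter, the weights can be computed once and inserted into an ordinary M-estimate, as in Zhang [26]. Tan and Peng [21] developed this approach for convex criteria, using the argument of Hjort and Pollard [8]. Wang and Peng [23] later allowed a growing number of restrictions for linear functionals, and Brunel [3] treated unweighted convex minimization over a constraint set. In these papers the parameter has fixed dimension.

We recall the result to be improved. Let $Z_1,\dots,Z_n$ be independent copies of $Z$. Let $m(z,\cdot)$ be convex on $\mathbb R^k$, and let $\theta$ minimize the expected criterion. Suppose $E(u(Z))=0$ for a known function $u$ with values in $\mathbb R^d$. The EL-weighted criterion is
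$$
\mathbb M_n(\vartheta)=\sum_{j=1}^n\pi_{nj}m(Z_j,\vartheta),\qquad \pi_{nj}=\frac1n\,\frac1{1+\zeta_n^\top u(Z_j)},
$$
where $\zeta_n$ makes the weights positive and $\sum_j\pi_{nj}u(Z_j)=0$. Let $D$ be the score at $\theta$ and $H$ the Hessian of the expected criterion. For square-integrable $f$ put
$$
W_u=E(uu^\top),\qquad C(f)=E(fu^\top),\qquad f^*=f-Ef-C(f)W_u^{-1}u .
$$
Theorem 2.1 of [21] says that, in a fixed model, the minimizer $\hat\theta_n$ of $\mathbb M_n$ satisfies
$$
\hat\theta_n=\theta-\frac1n\sum_{j=1}^nH^{-1}D^*(Z_j)+o_p(n^{-1/2}).\tag{1.1}
$$

How large may $k$ be if linear combinations of $\theta$ are to be estimated with this expansion? The question has been studied mainly without side information. Up to logarithmic factors, the ranges known to us are the following.

- For scores with jumps, Welsh [24] and He and Shao [7] reach $k\ll n^{1/3}$.
- Smoothing the criterion gives $k\ll n^{3/8}$; see He, Pan, Tan and Zhou [6] and Chen, Fu, Tu and Zhang [5].
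- For smooth scores, the plug-in estimator reaches $k\ll n^{1/2}$ and in general goes no further [7, 12, 16].
- For three times differentiable scores with subexponential tails, Lin, Su, Mou, Ding and Wainwright [12] reach $k\ll n^{2/3}$ with the jackknife.

Special structure can give more. In linear models with errors independent of the design, normal limits are known beyond $\sqrt n$ [15], and even in proportional dimension [1].

In this article we assume no such structure, no smoothness of $m(z,\cdot)$, and only second moment conditions on its subgradients. We show that the answer is then determined by the order $s$ of dimension-free smoothness of the *expected* score at $\theta$. Under conditions (K), (C1) and (C2) below, with $s>1$, a fixed number of linear combinations can be estimated with the expansion (1.1) if $k=o(n^{1-1/s})$. For every $k=o(n)$ the error is $O_p(n^{-1/2}+(k/n)^{s/2})$. Neither the range nor the term $(k/n)^{s/2}$ can be improved over this class by any estimator. In particular, if the conditions hold for every $s$, then every power $k=n^\gamma$ with $\gamma<1$ is allowed.

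Our estimator minimizes $\mathbb M_n$ over a few affine subspaces and combines the results. When the whole of a fixed-dimensional parameter is estimated, these subspaces are the whole space and the minimizer is $\hat\theta_n$. In growing dimension some modification of $\hat\theta_n$ is unavoidable, as Theorem 3.2 shows.

Several ingredients come from earlier work. The exponent $1-1/s$ is known for estimating a given smooth functional of a Gaussian mean; see Ibragimov, Nemirovskii and Khas'minskii [9] and Koltchinskii and Zhilova [11]. Our lower bound adapts their argument. Evaluating Taylor terms at independent estimates also comes from that line of work; see Koltchinskii and Li [10]. There the derivatives of the functional are known, and a nearly unbiased initial estimator is available. Here we have neither. We avoid higher derivatives by the classical polarization identity (see Ramshaw [19]), and we build nearly unbiased initial estimators by a recursion. Updating along an estimated least favorable direction appears in Zhang and Zhang [27], and exchanging the roles of two subsamples in Schick [20].

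Section 2 gives the estimator, the main theorem and the application. Section 3 gives the two negative results. All proofs are in Section 4.

## 2. The main results

The law of $Z$, the functions $m$ and $u$, and $k,d,\theta$ may all depend on $n$. We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix. For a linear or multilinear map, $\|\cdot\|_o$ is the supremum of the norm of its value at unit vectors.

Let $\psi(z,\vartheta)$ be a jointly measurable subgradient of $m(z,\cdot)$, and put
$$
D(z)=\psi(z,\theta),\qquad \mu(t)=E\psi(Z,\theta+t).
$$
The following do not depend on $n$: numbers $s\ge1$ and $c_0\ge1$, an integer $q>s-1$, and a bounded nondecreasing function $\omega\ge0$. If $s=1$ we require $\omega(0+)=0$.

**(K)** $E(u(Z))=0$, $W_u$ is positive definite, and $h=u^\top W_u^{-1}u$ satisfies $E\big(h\min(1,h/n)\big)\to0$.

**(C1)** $\|\operatorname{Var}\psi(Z,\theta+t)\|_o\le c_0$ for $\|t\|\le1/c_0$. Moreover, $\|\operatorname{Var}(\psi(Z,\theta+t_n)-D(Z))\|_o\to0$ whenever $\|t_n\|\to0$.

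**(C2)** There is a polynomial map $\Gamma(t)=Ht+\sum_{i=2}^qT_i[t,\dots,t]$ such that
$$
\|\mu(t)-\Gamma(t)\|\le\omega(\|t\|)\,\|t\|^s,\qquad \|t\|\le1/c_0 .
$$
Here $H$ is symmetric with eigenvalues in $[1/c_0,c_0]$, and $T_i$ is a symmetric $i$-linear map with $\|T_i\|_o\le c_0$.

The last requirement in (K) holds for a fixed square-integrable $u$. It also holds if $Eh^2=O(d^2)$ and $d=o(\sqrt n)$. We allow $d=0$, which means $\pi_{nj}=1/n$.

**The estimator.** The target is $A\theta$, where $A$ is a nonrandom $l\times k$ matrix with $AA^\top=I_l$ and $l$ is fixed. For a function $g$ on $\mathbb R^k$ define
$$
\mathscr Bg(y_1,\dots,y_q)=\frac1{q!}\sum_{\emptyset\ne I\subset\{1,\dots,q\}}(-1)^{q-|I|}\,|I|^q\,g\Big(\frac1{|I|}\sum_{i\in I}y_i\Big).\tag{2.1}
$$
The coefficients add up to one. For $q=2$ this is the half-sample jackknife combination $2g(\frac{y_1+y_2}2)-\frac12\big(g(y_1)+g(y_2)\big)$.

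Suppose for the moment that we also have an independent auxiliary sample from the same law, of size between $n/2$ and $2n$. Cut it into $2+q+q^2+\dots+q^{2q}$ blocks of equal size, discarding any remainder.

*Step 1: initial estimates.* Let $\tilde\theta$ be the ordinary M-estimate from the first block. Put $\eta=(k/n)^{1/4}$, and fix a $1/4$-net $\mathscr V$ of the unit sphere with at most $9^k$ points. Divide the second block into $2k$ groups of equal size, again discarding any remainder. For $v\in\mathscr V$, let $\hat g_v$ be a median of the group averages of
$$
g_v(z)=v^\top\big(\psi(z,\tilde\theta+\eta v)-\psi(z,\tilde\theta)\big)/\eta .
$$
Let $\hat H$ be a symmetric matrix minimizing $\max_{v\in\mathscr V}|v^\top\hat Hv-\hat g_v|$. Put $J=\hat H^{-1}$, or $J=I_k$ if $\hat H$ is singular.

*Step 2: starting points.* The only point of level $0$ is $\tilde\theta$. To form a point of level $i+1$, take $q$ points $Y_1,\dots,Y_q$ of level $i$ that share no blocks other than the first two. Let $\hat\psi(y)$ be the average of $\psi(\cdot,y)$ over an unused block. The new point is
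$$
\mathscr BN(Y_1,\dots,Y_q),\qquad\text{where } N(y)=y-J\hat\psi(y).\tag{2.2}
$$
Continue until there are $q$ points $Y_1,\dots,Y_q$ of level $2q$, again sharing only the first two blocks.

*Step 3: EL-weighted minimization.* Let $\vartheta_n(y)$ minimize $\mathbb M_n$ over the $l$-dimensional affine space $y+JA^\top\mathbb R^l$. Put
$$
\hat\tau_n^{a}=A\,\mathscr B\vartheta_n(Y_1,\dots,Y_q).
$$

Minimizers are chosen measurably, and a quantity that does not exist is set to zero.

An auxiliary sample is not actually needed. Split $Z_1,\dots,Z_n$ into two halves, apply the construction to each half with the other as auxiliary sample, and let $\hat\tau_n$ be the average of the two results.

**THEOREM 2.1.** *Suppose (K), (C1) and (C2) hold and $k=o(n)$. The following statements hold for $\hat\tau_n$, and also for $\hat\tau_n^a$.*

*(a) Suppose $k=o(n^{1-1/s})$, or else $k=O(n^{1-1/s})$ and $\omega(0+)=0$. Then*
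$$
\hat\tau_n=A\theta-\frac1n\sum_{j=1}^nAH^{-1}\big(D(Z_j)-C(D)W_u^{-1}u(Z_j)\big)+o_p(n^{-1/2}).\tag{2.3}
$$

*(b) In addition to the assumptions of (a), suppose $E\big(\|AH^{-1}D\|^2\mathbf 1[\|AH^{-1}D\|>\alpha\sqrt n]\big)\to0$ for each $\alpha>0$, and*
$$
AH^{-1}\big(E(DD^\top)-C(D)W_u^{-1}C(D)^\top\big)H^{-1}A^\top\to\Sigma .\tag{2.4}
$$
*Then $\sqrt n(\hat\tau_n-A\theta)\Longrightarrow\mathscr N(0,\Sigma)$.*

*(c) Without the restriction on $k$ in (a), $\hat\tau_n-A\theta=O_p\big(n^{-1/2}+(k/n)^{s/2}\big)$.*

**REMARK 2.1.** This contains Theorem 2.1 of [21]. That theorem concerns a fixed model. It assumes that $D$ is centered and square-integrable, and that $R(z,t)=m(z,\theta+t)-m(z,\theta)-D(z)^\top t$ satisfies
$$
\operatorname{Var}R(Z,t)=o(\|t\|^2),\qquad ER(Z,t)=\tfrac12t^\top Ht+o(\|t\|^2)\tag{2.5}
$$
with $H$ positive definite. We check in Section 4 that these assumptions imply (C1) and (C2) with $s=1$ and $\omega(0+)=0$. For $A=I_k$ the affine spaces in Step 3 are all of $\mathbb R^k$. The auxiliary sample then plays no role, $\hat\tau_n^a=\hat\theta_n$, and (2.3) is (1.1).

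**REMARK 2.2.** The theorem is asymptotic, and the number of blocks grows quickly with $q$. The estimate $\hat H$ in Step 1 needs no further assumptions, but its cost is exponential in $k$. It may be replaced by any symmetric estimate, computed from the first two blocks, that satisfies the conclusion of Lemma 4.3.

**Quantile regression.** Let $Z$ contain a response $Y$ and a covariate $X\in\mathbb R^k$. For $p\in(0,1)$ take the check function criterion, for which
$$
\psi(z,\vartheta)=x\big(\mathbf 1[y\le x^\top\vartheta]-p\big).
$$
Let $\theta$ solve $E\psi(Z,\theta)=0$. The conditional quantile need not be linear. Let $s\ge2$ be an integer and take $q=s$.

**(Q1)** The conditional distribution function $F_x(y)$ has derivatives in $y$ of orders $1,\dots,s$, bounded uniformly in $x$, $y$ and $n$.

**(Q2)** $\sup_{\|v\|=1}E|v^\top X|^{s+1}$ is bounded, and the eigenvalues of $H=E\big(F_X'(X^\top\theta)XX^\top\big)$ are bounded away from zero.

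**THEOREM 2.2.** *Suppose (K), (Q1) and (Q2) hold and $k=o(n^{1-1/s})$. Then (2.3) holds, and (2.4) implies $\sqrt n(\hat\tau_n-A\theta)\Longrightarrow\mathscr N(0,\Sigma)$. If also $\|X\|^2/k$ is uniformly bounded, then $\hat H$ may be replaced by Powell's [17] estimate, the average over the second block of $(2\eta)^{-1}\mathbf 1[|Y-X^\top\tilde\theta|\le\eta]XX^\top$.*

With Powell's estimate, and given the EL-weights, the procedure consists of a bounded number of linear programs and matrix operations.

## 3. Limits to further improvement

The first result concerns all estimators. It shows that Theorem 2.1 is sharp over the class defined by its conditions. It does not assert sharpness in each particular model, such as quantile regression. Write $\theta_1$ for the first coordinate of $\theta$.

**THEOREM 3.1.** *Let $s>1$, $k\to\infty$ and $k\le n$. There are convex criteria $m$, a function $u$, and finite families $\mathscr Q_n$ of laws satisfying (K), (C1) and (C2) uniformly, with $H=I_k$ and $\omega\equiv1$, which have the following properties.*

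*(a) There is $c>0$ such that every sequence of estimators $\delta_n=\delta_n(Z_1,\dots,Z_n)$ satisfies*
$$
\liminf_{n\to\infty}\max_{Q\in\mathscr Q_n}P_Q\big(|\delta_n-\theta_1|\ge c(k/n)^{s/2}\big)\ge\tfrac12 .
$$

*(b) Unless $k=o(n^{1-1/s})$, no estimator of $\theta_1$ satisfies (2.3) along every sequence $Q_n\in\mathscr Q_n$.*

The second result explains why we do not simply recenter $\hat\theta_n$. For smooth scores, the first obstacle at $k\asymp\sqrt n$ is a deterministic bias [12]. For general convex criteria the shape of the distribution can change as well.

Let $\vartheta=(a,\beta)\in\mathbb R\times\mathbb R^{k-1}$ and $Z=(X,Y,V,W)$. Here $X,W\in\mathbb R^{k-1}$ and $Y,V\in\mathbb R$ are independent and standard normal. Take $d=0$ and
$$
m(Z,\vartheta)=\max\big(|Y-X^\top\beta|,|a|\big)-Va-W^\top\beta .\tag{3.1}
$$

**THEOREM 3.2.** *The criterion (3.1) satisfies (C1) and (C2), with $\theta=0$, for every $s$. If $\liminf k/\sqrt n>0$ and $k\log n=o(n)$, then the first coordinate $\hat a_n$ of $\hat\theta_n$ satisfies $\liminf P(\hat a_n=0)>0$. Hence no nonrandom centering and scaling of $\hat a_n$ has a nondegenerate normal limit.*

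In the same model, Theorem 2.1 applies to $k\le n^\gamma$ for each $\gamma<1$, with $q$ chosen large enough.

## 4. Details of the proofs

Put
$$
r=\sqrt{k/n},\qquad \eta=\sqrt r,\qquad \varepsilon=\eta+\omega(2\eta)\eta^{s-1}.
$$
Until the end of the proof of Theorem 2.1 we assume its conditions, so that $r\le\varepsilon\to0$. We also take $\theta=0$, which is possible because the construction is translation equivariant. Constants $C$ do not depend on $n$, and inequalities are asserted for large $n$.

Besides symmetrization, the contraction principle and the Efron–Stein inequality (see [2]), we use three known results.

**(F1)** (Basic Corollary of [8].) Let $\Delta_n$ be random convex functions on $\mathbb R^l$ with $\Delta_n(x)=x^\top V_n+\frac12x^\top Gx+o_p(1)$ for each $x$. Suppose $V_n=O_p(1)$ and $G$ is positive definite. Then minimizers exist with probability tending to one and equal $-G^{-1}V_n+o_p(1)$. By passing to subsequences, $G$ may depend on $n$ if its eigenvalues stay in a compact subset of $(0,\infty)$.

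**(F2)** (Talagrand's inequality; see Theorem 12.5 of [2].) Take a separable class of $[0,1]$-valued functions with variances at most $\sigma^2$. Let $S$ be the supremum of the absolute differences between their means and their averages over $N$ i.i.d. observations. For an absolute constant $C$ and all $x>0$,
$$
P\big(S>2ES+C\sigma\sqrt{x/N}+Cx/N\big)\le e^{-x}.
$$

**(F3)** (Matrix Bernstein inequality [22].) Take $N$ i.i.d. nonnegative definite $k\times k$ matrices with operator norm at most $b$, whose mean has bounded operator norm. Their average differs from the mean by $O_p(\sqrt a+a)$ in operator norm, where $a=b\log(2k)/N$.

We begin with the weights.

**LEMMA 4.1.** *The EL-weights exist with probability tending to one. For any real functions $f=f_n$ with $\operatorname{Var}f=O(1)$,*
$$
\sum_{j=1}^n\pi_{nj}f(Z_j)=Ef+\frac1n\sum_{j=1}^nf^*(Z_j)+o_p(n^{-1/2}).
$$

**PROOF.** The case $d=0$ is trivial. The weights are invariant under nonsingular linear transformations of $u$, so assume $W_u=I_d$. Put $\kappa=E(h\min(1,h/n))$, $b=\kappa^{1/8}$, and
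$$
x_j=n^{-1/2}u(Z_j)\mathbf 1[h(Z_j)\le b^2n],\qquad \lambda_0=\sum_jx_j,\qquad S=\sum_jx_jx_j^\top .
$$
We have $E(h\mathbf 1[h>b^2n])\le b^6$. Hence no observation is truncated, except with probability at most $b^4$. Also
$$
\|nEx_1\|\le b^5,\qquad ES\preceq I_d,\qquad \operatorname{tr}(I_d-ES)\le b^6,\qquad nE\|x_1\|^4\le\kappa .
$$
It follows that $E(\lambda_0\lambda_0^\top)\preceq2I_d$, that $d=o(n)$, and that $\|S-I_d\|=o_p(1)$.

Let $N_j=N(Z_j)$ be matrices with $d$ columns such that $nE\|N_1\|^2\to0$. Then
$$
\sum_{i\ne j}N_jx_i=(n-1)(EN_1)\lambda_0+o_p(1).\tag{4.1}
$$
Indeed, with a superscript $0$ denoting centering, the difference is
$$
\sum_{i\ne j}N_j^0x_i^0+(n-1)\sum_jN_j^0\,Ex_1 .
$$
Each of these two terms has second moment at most $2nE\|N_1\|^2$.

Apply (4.1) with $N_j=x_jx_j^\top$. The omitted diagonal sum $\sum_jx_j\|x_j\|^2$ has norm at most $\|S\|_o^{1/2}(\sum_j\|x_j\|^4)^{1/2}=o_p(1)$. Since also $\|I_d-(1-1/n)ES\|\to0$, we obtain $S\lambda_0=\lambda_0+o_p(1)$.

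Put $a_j=\lambda_0^\top x_j=\|x_j\|^2+x_j^\top\sum_{i\ne j}x_i$. For unit vectors $v$, the fourth moments of $v^\top\sum_{i\ne j}x_i$ are uniformly bounded. Thus $E\sum_ja_j^4\le C\kappa$, and
$$
\sum_j\frac{x_j}{1+a_j}=\lambda_0-S\lambda_0+\sum_j\frac{x_ja_j^2}{1+a_j}=o_p(1).
$$
For $\lambda$ in the unit ball around $\lambda_0$ we have $|\lambda^\top x_j|\le\max_i|a_i|+b=o_p(1)$. So, with probability tending to one, $-\sum_j\log(1+\lambda^\top x_j)$ has Hessian at least $I_d/2$ on that ball. Its gradient at $\lambda_0$ is $o_p(1)$, and therefore it has a stationary point $\lambda=\lambda_0+o_p(1)$. This gives $\zeta_n=n^{-1/2}\lambda$ and
$$
\sum_j(n\pi_{nj}-1+a_j)^2\le C\sum_ja_j^4+C\|S\|_o\|\lambda-\lambda_0\|^2=o_p(1).
$$

Let $e_j=n^{-1/2}f^*(Z_j)$, so that $\sum_je_j^2=O_p(1)$. The weights sum to one and annihilate $u$. Hence
$$
\sqrt n\Big(\sum_j\pi_{nj}f(Z_j)-Ef\Big)=\sum_jn\pi_{nj}e_j=\sum_je_j-\sum_ja_je_j+o_p(1).
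$$
It remains to show that $\sum_ja_je_j=o_p(1)$. Its diagonal part $\sum_je_j\|x_j\|^2$ is $o_p(1)$ by the Cauchy–Schwarz inequality. For the rest, use (4.1) with $N_j=e_jx_j^\top$. Here $nE\|N_1\|^2\le Cb^2$, and $E(f^*u)=0$ gives $\|nEN_1\|\le Cb^3$. Thus $(n-1)(EN_1)\lambda_0=o_p(1)$. □

The next proof bounds the lower tails of the nonnegative convexity remainders on a net, an idea used by Carmon, Livni and Yehudayoff [4].

**LEMMA 4.2.** *The estimate $\tilde\theta$ exists with probability tending to one, and $\|\tilde\theta\|=O_p(r)$.*

**PROOF.** Fix $M\ge1$, and put $\rho=Mr$ and $\alpha=1/(4c_0^2)$. In this proof $C$ does not depend on $M$. Let $R(z,t)=m(z,t)-m(z,0)-D(z)^\top t$, which is convex and nonnegative. For $\|t\|=\rho$ and $\|w\|\le\alpha\rho$, convexity gives
$$
R(z,t+w)\ge\ell_{t,w}(z):=R(z,t)+(\psi(z,t)-D(z))^\top w .
$$
Note that $R(z,t)=\int_0^1(\psi(z,xt)-D(z))^\top t\,dx$. By (C1) and (C2), uniformly in $t$ and $w$,
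$$
E\ell_{t,w}\ge\Big(\frac1{2c_0}-\alpha c_0-o(1)\Big)\rho^2,\qquad E\ell_{t,w}^2=o(\rho^2).
$$
Let $\phi(x)=\min(x_+,1)$. Since $\phi(x)\ge x-x^2$, we have $E\phi(\ell_{t,w})\ge\rho^2/(5c_0)$. Since $R\ge0$, we have $R(\cdot,t+w)\ge\phi(\ell_{t,w})$.

For fixed $t$, let $S_t$ be the supremum in (F2) for the class $\{\phi(\ell_{t,w}):\|w\|\le\alpha\rho\}$ on the first block. Separating the term $w=0$, and applying symmetrization and contraction to the rest, we get
$$
ES_t\le C\rho n^{-1/2}+C\rho\big(E\|\psi(Z,t)-D\|^2/n\big)^{1/2}\le C\rho r .
$$
By (F2) with $x=Mk$, we have $S_t\le CM^{3/2}r^2$ except with probability $e^{-Mk}$. Apply this on an $\alpha\rho$-net of the sphere $\|t\|=\rho$ with at most $(3/\alpha)^k$ points. Also, the block average of $D$ has norm at most $\sqrt Mr$ except with probability $C/M$.

Thus, outside an event of probability at most $(3e^{-M}/\alpha)^k+C/M$, the block criterion exceeds its value at $0$ by at least
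$$
M^2r^2/(5c_0)-CM^{3/2}r^2
$$
on the whole sphere. This is positive for large $M$. By convexity, minimizers then exist and lie inside the sphere. □

The following is a standard use of medians of means; see [13].

**LEMMA 4.3.** $\|\hat H-H\|_o=O_p(\varepsilon)$.

**PROOF.** Condition on $\tilde\theta$ with $\|\tilde\theta\|\le\eta$, an event whose probability tends to one. By (C2), $|Eg_v-v^\top Hv|\le C\varepsilon$. By (C1), each group average has standard deviation at most $Cr/\eta=C\eta$.

Fix $\alpha\in(0,1/36)$. A group average differs from $Eg_v$ by more than $C\eta/\sqrt\alpha$ with probability at most $\alpha$. For the median to do so, at least $k$ of the $2k$ averages must do so, which has probability at most $4^k\alpha^k$. A union bound over $\mathscr V$ gives probability at most $(36\alpha)^k\le36\alpha$. Hence $\max_v|\hat g_v-v^\top Hv|=O_p(\varepsilon)$. Finally,
$$
\|\hat H-H\|_o\le2\max_{v\in\mathscr V}|v^\top(\hat H-H)v|\le4\max_{v\in\mathscr V}|\hat g_v-v^\top Hv|.\qquad\square
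$$

The next lemma is the reason for using (2.1). Applied to a polynomial, $\mathscr B$ removes every term in which the same point occurs twice. Only second moments of the points are therefore needed.

**LEMMA 4.4.** *Let $g(y)=\sum_{i=1}^qg_i[y,\dots,y]$, where the $g_i$ are symmetric multilinear maps with $\|g_1\|_o\le C\varepsilon$ and $\|g_i\|_o\le C$. Let $Y_1,\dots,Y_q$ be i.i.d. with $E\|Y_1\|^2\le Cr^2$. Then $X=\mathscr Bg(Y_1,\dots,Y_q)$ satisfies*
$$
\|EX\|\le C\varepsilon\|EY_1\|,\qquad E\|X\|^2\le C\varepsilon^2r^2,\qquad\|\operatorname{Var}X\|_o\le C\varepsilon^2\|\operatorname{Var}Y_1\|_o .
$$

**PROOF.** For a symmetric $q$-linear map $L$, inclusion and exclusion give the polarization identity
$$
q!\,L[w_1,\dots,w_q]=\sum_I(-1)^{q-|I|}L[w_I,\dots,w_I],\qquad w_I=\sum_{j\in I}w_j .
$$
Apply it at $w_j=(1,y_j)$ to the symmetric map whose diagonal is $(a,y)\mapsto a^{q-i}g_i[y,\dots,y]$. The case $i=0$ shows that the coefficients in (2.1) sum to one. The other cases give
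$$
X=\sum_{i=1}^q\binom qi^{-1}\sum_{j_1<\dots<j_i}g_i[Y_{j_1},\dots,Y_{j_i}].
$$
By independence, $EX=g(EY_1)$. The first bound follows because $\|EY_1\|\le Cr\le C\varepsilon$. A term of degree $i\ge2$ has second moment at most $Cr^{2i}$, which gives the second bound.

For a unit vector $v$, the variable $v^\top X$ is affine in each $Y_j$. Its gradient $\gamma_j$ in $Y_j$ depends only on the other points, and $E\|\gamma_j\|^2\le C(\varepsilon^2+r^2)$. The Efron–Stein inequality gives
$$
\operatorname{Var}(v^\top X)\le\sum_jE\big(\gamma_j^\top\operatorname{Var}(Y_1)\gamma_j\big),
$$
and the third bound follows. □

**PROOF OF THEOREM 2.1.** Call a sequence $\delta=\delta_n>0$ *admissible* if
$$
n^{-1/2}+r^s=O(\delta),\qquad\delta=O(r),\qquad\omega(Mr)r^s=o(\delta)\ \text{ for every }M .
$$
Since $q+1>s$, this implies $r^{q+1}=o(\delta)$. Put $U_n=n^{-1}\sum_jAH^{-1}D^*(Z_j)$, which is $O_p(n^{-1/2})$. We shall prove that, for every admissible $\delta$,
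$$
\hat\tau_n^a=-U_n+o_p(\delta).\tag{4.2}
$$
Condition on the first two blocks. By Lemmas 4.2 and 4.3, it suffices to treat arbitrary nonrandom sequences with $\|\tilde\theta\|=O(r)$ and $\|\hat H-H\|_o=O(\varepsilon)$. Then $\|J\|_o=O(1)$ and $\|I_k-JH\|_o=O(\varepsilon)$.

*The starting points.* For each $M$ we have $\omega(Mr)(Mr)^s=o(\delta)$. So we can choose $\rho\to0$ with $\rho/r\to\infty$ and $\omega(\rho)\rho^s=o(\delta)$. Modify (2.2) by replacing $\hat\psi(y)$ with $\Gamma(y)$ whenever $\|y\|>\rho$. The map $N$ becomes $N_0-J\beta-J\xi$, where
$$
N_0(y)=y-J\Gamma(y),\qquad\beta(y)=(\mu-\Gamma)(y)\mathbf 1[\|y\|\le\rho],\qquad\xi(y)=(\hat\psi-\mu)(y)\mathbf 1[\|y\|\le\rho].
$$
We claim that a modified point $Y$ of level $i\le2q$ satisfies
$$
E\|Y\|^2\le Cr^2,\qquad\|\operatorname{Var}Y\|_o\le C\delta^2,\qquad\|EY\|\le C\varepsilon^ir+o(\delta).\tag{4.3}
$$
This is clear for $i=0$. Suppose it holds at level $i$. The $q$ points that enter a point of level $i+1$ are i.i.d., and we treat the three parts of the map in turn.

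- Lemma 4.4 applies to $N_0$, whose linear part is $I_k-JH$.
- The term $\mathscr B\beta$ is bounded in norm by a nonrandom $o(\delta)$.
- Given the $q$ points, $\mathscr B\xi$ is centered, because it uses an unused block. By (C1), its covariance matrix is at most $(C/n)I_k$, so its second moment is at most $Cr^2$.

Since $n^{-1/2}=O(\delta)$ and $\delta=O(r)$, adding the three parts gives (4.3) at level $i+1$.

The number of points is bounded and $\rho/r\to\infty$. With probability tending to one, all modified points, and hence their averages, have norm at most $\rho$. On that event the modified and original constructions agree. We may therefore work with the modified one.

Now $\varepsilon\le C\eta^{\min(1,s-1)}$ and $q\ge\max(1,s-1)$, so $\varepsilon^{2q}r\le Cr^s$. Thus the final points are i.i.d. with
$$
E\|Y_1\|^2\le Cr^2,\qquad\|\operatorname{Var}Y_1\|_o\le C\delta^2,\qquad\|EY_1\|\le C\delta .\tag{4.4}
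$$

*An approximate population minimizer on each affine space.* Put $B=JA^\top$ and $G=B^\top HB$. Then
$$
\|B^\top H-A\|_o=O(\varepsilon),\qquad\|G-AB\|_o=O(\varepsilon),
$$
and the eigenvalues of $G$ are bounded away from zero and infinity. Define
$$
\Phi(y)=y-BG^{-1}B^\top\Gamma(y),
$$
and let $y^*$ be the result of applying $\Phi$ to $y$ a total of $q$ times. Then $y^*\in y+B\mathbb R^l$.

The increment $w=\Phi(y)-y$ satisfies $B^\top Hw=-B^\top\Gamma(y)$. For small $y$ it also satisfies $\|w\|\le C\|B^\top\Gamma(y)\|\le C\|y\|$. Since $\Gamma(y+w)=\Gamma(y)+Hw+O(\|y\|\|w\|)$, we obtain
$$
\|B^\top\Gamma(\Phi(y))\|\le C\|y\|\,\|B^\top\Gamma(y)\| .
$$
Iterating gives, for small $y$,
$$
\|y^*\|\le C\|y\|,\qquad\|B^\top\Gamma(y^*)\|\le C\|y\|^{q+1}.\tag{4.5}
$$

The map $y\mapsto Ay^*$ is a polynomial of degree at most $q^q$ without constant term. Its coefficients are symmetrized sums of boundedly many compositions of bounded multilinear maps, so their operator norms are bounded. Its linear part is $A\Pi^q$, where $\Pi=I_k-BG^{-1}B^\top H$. Since $B^\top H\Pi=0$, this equals $(A-B^\top H)\Pi^q$ and has norm $O(\varepsilon)$.

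Let $g$ consist of the terms of this polynomial of degree at most $q$. Then $g$ meets the conditions of Lemma 4.4, and
$$
Ay^*=g(y)+O(\|y\|^{q+1}).\tag{4.6}
$$

*The EL-weighted minimizers.* Let $y=y_n$ be nonrandom with $\|y\|=O(r)$. Consider the convex function of $x\in\mathbb R^l$ given by
$$
\Delta_n(x)=\delta^{-2}\big(\mathbb M_n(y^*+\delta Bx)-\mathbb M_n(y^*)\big)=\delta^{-1}\sum_j\pi_{nj}f_x(Z_j),
$$
where
$$
f_x(z)=\int_0^1x^\top B^\top\psi(z,y^*+v\delta Bx)\,dv .
$$
Fix $x$. All arguments of $\psi$ here have norm $O(r)$. By (C2), (4.5) and admissibility,
$$
Ef_x=x^\top B^\top\Gamma(y^*)+\tfrac12\delta\,x^\top Gx+O(r\delta)+o(\delta)=\tfrac12\delta\,x^\top Gx+o(\delta).
$$
By (C1) and $\|B^\top-AH^{-1}\|_o\to0$, the variance of $f_x-x^\top AH^{-1}D$ tends to zero. The map $f\mapsto f^*$ is linear and does not increase variance. Lemma 4.1 therefore gives
$$
\Delta_n(x)=x^\top U_n/\delta+\tfrac12x^\top Gx+o_p(1).
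$$
By (F1), $\vartheta_n(y)=y^*-BG^{-1}U_n+o_p(\delta)$. Since $ABG^{-1}\to I_l$, (4.6) yields
$$
A\vartheta_n(y)=g(y)-U_n+o_p(\delta).\tag{4.7}
$$

*Conclusion.* The $2^q-1$ averages of the final points are $O_p(r)$ and independent of $Z_1,\dots,Z_n$. By conditioning, (4.7) holds at each of them. The coefficients of $\mathscr B$ sum to one, so
$$
\hat\tau_n^a=\mathscr Bg(Y_1,\dots,Y_q)-U_n+o_p(\delta).
$$
The first term has fixed dimension $l$. By Lemma 4.4 and (4.4), it is $O_p(\varepsilon\delta)$. This proves (4.2).

Apply (4.2) to each half of the data. The average of the two half-sample versions of $U_n$ is $U_n+o_p(n^{-1/2})$, so (4.2) also holds for $\hat\tau_n$.

Under the assumptions of (a), $\delta=n^{-1/2}$ is admissible, and (a) follows.

For (b), note that $\|AH^{-1}C(D)W_u^{-1}u\|^2\le Ch$. By (K), this term satisfies the Lindeberg condition. Hence so does $AH^{-1}D^*$, whose covariance matrix is the left side of (2.4). The Lindeberg–Feller theorem gives (b).

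For (c) with $s=1$, take $\delta=r$. For $s>1$, pass to subsequences along which either $r^s=o(n^{-1/2})$ or $n^{-1/2}=O(r^s)$. In the first case (a) applies. In the second, $\delta=b_nr^s$ is admissible for every sufficiently slowly diverging $b_n$, so (4.2) gives an error $O_p(r^s)$. □

**PROOF OF REMARK 2.1.** By (2.5), $R(Z,t)$ is square-integrable at the vertices of a small cube centered at $0$. The function $R(z,\cdot)$ is convex and vanishes at $0$. Its subgradients on a smaller cube are therefore bounded by a constant times its largest absolute value at those vertices. Thus $\|\psi(Z,\theta+t)\|$ has a square-integrable envelope for small $t$.

Also $ER(Z,t)^2=o(\|t\|^2)$. The monotone difference quotients of $R(Z,\cdot)$ along the coordinate axes therefore tend to zero almost surely, from both sides. So $m(Z,\cdot)$ is almost surely differentiable at $\theta$ with gradient $D(Z)$, and $\psi(Z,\theta+t)\to D(Z)$ as $t\to0$. Dominated convergence gives (C1).

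Finally, $\mu(t)$ is a subgradient of $ER(Z,\cdot)$ at $t$. For fixed $\alpha\in(0,1)$, uniformly in unit vectors $v$,
$$
\alpha\|t\|\,v^\top\mu(t)\le ER(Z,t+\alpha\|t\|v)-ER(Z,t)\le\alpha\|t\|\,v^\top Ht+C\alpha^2\|t\|^2+o(\|t\|^2).
$$
Letting $t\to0$ and then $\alpha\to0$ gives $\mu(t)=Ht+o(\|t\|)$. This is (C2) with $s=1$ and $\omega(0+)=0$. □

**PROOF OF THEOREM 2.2.** For a unit vector $v$ we have $|v^\top\psi|\le|v^\top X|$ and
$$
E\big(v^\top(\psi(Z,\theta+t)-D)\big)^2\le CE\big((v^\top X)^2|t^\top X|\big)\le C\|t\| .
$$
This gives (C1). Next, expand $\mu(t)=E\big(X(F_X(X^\top\theta+X^\top t)-p)\big)$ to order $s-1$. By (Q1), (Q2) and Hölder's inequality, the coefficients have bounded operator norms. The remainder is at most
$$
C\sup_{\|v\|=1}E\big(|v^\top X||t^\top X|^s\big)\le C\|t\|^s .
$$
This gives (C2). The third moment of $\|AH^{-1}D\|$ is bounded, so the Lindeberg condition holds. Theorem 2.1 now applies.

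For Powell's estimate, condition on $\tilde\theta$ with $\|\tilde\theta-\theta\|=O(r)$. The conditional densities are uniformly Lipschitz, so the mean of the estimate is within $O(\eta+r)$ of $H$ in operator norm. Its summands have norm at most $Ck/\eta$. By (F3), its random error is $O_p(r^{3/4}\sqrt{\log(2k)})$, which is $O_p(\eta)$ because $r=O(n^{-1/(2s)})$. The conclusion of Lemma 4.3 therefore holds, and this is the only property of the symmetric matrix $\hat H$ used above. □

**PROOF OF THEOREM 3.1.** Let $e_1$ be the first coordinate vector and put $\rho=r/2$. By a volume comparison, the unit ball of $e_1^\perp$ contains $N\ge2^{k-1}$ points $p_1,\dots,p_N$ at mutual distance at least $1/2$.

Let $Z=(X,U)$ and $u(Z)=U$, where $U$ is a symmetric random sign independent of $X$. Under $Q_i$ let $X\sim\mathscr N(\rho p_i,I_k)$, and put $\mathscr Q_n=\{Q_1,\dots,Q_N\}$. Let $L_i$ be the likelihood ratio of the sample under $Q_i$ with respect to the law $Q_0$ under which $X$ has mean zero. Then $E_0L_i^2\le e^{n\rho^2}=e^{k/4}$. Averaging over independent random signs shows that there are $\sigma_i\in\{-1,1\}$ with
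$$
E_0\Big|\frac1N\sum_i\sigma_iL_i\Big|\le\big(e^{k/4}/N\big)^{1/2}\to0 .\tag{4.8}
$$

Fix a smooth function $\chi$ that equals $1$ on $[0,1/64]$ and $0$ on $[1/25,\infty)$. For a small constant $b\in(0,1/16]$, put
$$
g(y)=(e_1^\top y)\sum_i\sigma_i\chi(\|y-p_i\|^2),\qquad m(Z,\vartheta)=\tfrac12\|\vartheta\|^2-b\rho^{s+1}g(\vartheta/\rho)-X^\top\vartheta .
$$
The summands of $g$ have disjoint supports, so its first two derivatives are bounded in operator norm by an absolute constant. Thus $m(Z,\cdot)$ is strongly convex for small $b$.

On the ball of radius $1/8$ around $p_i$ we have $\nabla g=\sigma_ie_1$. Under $Q_i$ it follows that
$$
\theta=\rho p_i+b\rho^s\sigma_ie_1,\qquad D=\rho p_i-X .
$$
Moreover, $\mu(t)=t$ for $\|t\|\le\rho/16$. For larger $t$ we have $\|\mu(t)-t\|\le Cb\rho^s\le\|t\|^s$ if $b$ is small. So (C2) holds with $\Gamma(t)=t$ and $\omega\equiv1$. Condition (C1) holds because $\psi+X$ is nonrandom, and (K) is clear.

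Given an estimator $\delta_n$, let $S=1$ if $\delta_n\ge0$ and $S=-1$ otherwise. By (4.8),
$$
\frac1N\sum_iP_{Q_i}(S\ne\sigma_i)=\frac12-\frac12E_0\Big(S\,\frac1N\sum_i\sigma_iL_i\Big)\to\frac12 .
$$
If $S\ne\sigma_i$, then $|\delta_n-\theta_1|\ge b\rho^s$. This proves (a).

In this model $C(D)=0$ and $e_1^\top D=-e_1^\top X$. So (2.3) says that the estimator $\delta_n-e_1^\top\bar X$ has error $o_p(n^{-1/2})$, where $\bar X$ is the sample mean. By (a), this is possible along all sequences $Q_n$ only if $r^s=o(n^{-1/2})$, that is, $k=o(n^{1-1/s})$. □

**PROOF OF THEOREM 3.2.** Let $F$ be the standard normal distribution function. The expected criterion is $\sigma g(a/\sigma)$, where
$$
\sigma=(1+\|\beta\|^2)^{1/2},\qquad g(x)=E\max(|Y|,|x|)=x(2F(x)-1)+2F'(x).
$$
This is a fixed smooth function of $a$ and $\|\beta\|^2$. Its derivatives of each order are therefore bounded on the unit ball, uniformly in $k$. At $0$ its gradient vanishes and its Hessian is $\sqrt{2/\pi}\,I_k$. Hence (C2) holds for every $s$.

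The projections of the subgradients on unit vectors have uniformly bounded fourth moments. Also $P(\psi(Z,t_n)\ne D(Z))\to0$ if $\|t_n\|\to0$. This gives (C1).

Put $\nu=k-1$ and $w=\sum_jW_j\sim\mathscr N(0,nI_\nu)$. First consider the problem with $a=0$, which is to minimize
$$
\sum_j|Y_j-X_j^\top\beta|-w^\top\beta .
$$
Lemma 4.2 applies to this criterion, so a minimizer exists with probability tending to one. It is almost surely unique when it exists, because the convex conjugate of the sum is differentiable almost everywhere on its domain. By piecewise linearity and general position, the minimizer is then the vector $\beta_I$ that interpolates the observations in exactly one set $I$ of size $\nu$.

Condition on all $(X_j,Y_j)$ and fix $I$. For $j\notin I$, let $\lambda_j$ be the sign of $Y_j-X_j^\top\beta_I$. Define $(\lambda_j)_{j\in I}$ by
$$
\sum_{j=1}^n\lambda_jX_j=-w .
$$
The event $\mathscr E_I$ that $\beta_I$ is optimal is the event that $|\lambda_j|\le1$ for all $j\in I$. These events are almost surely disjoint, and the probability of their union tends to one.

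The vector $(\lambda_j)_{j\in I}$ is an affine image of $w$. Its density is proportional to $\exp(-\|w\|^2/(2n))$, with logarithmic derivative $X_j^\top w/n$ in $\lambda_j$. Since $\lambda-\lambda^3$ vanishes at $\pm1$, integration by parts gives, for $j\in I$,
$$
E\big(\mathbf 1_{\mathscr E_I}(1-3\lambda_j^2)\big)=-E\big(\mathbf 1_{\mathscr E_I}(\lambda_j-\lambda_j^3)X_j^\top w/n\big).
$$
Let $S=\sum_{j\in I}(1-\lambda_j^2)$ on $\mathscr E_I$, and $S=0$ outside the union of these events. Sum the last display over $j$ and $I$, remove the conditioning, and use
$$
E\max_j|X_j^\top w|/n\le C\sqrt{\nu\log n/n}\to0 .
$$
The result is $ES=(2/3+o(1))\nu$. As $0\le S\le\nu$, Markov's inequality gives $P(S\ge\nu/3)\ge1/2-o(1)$.

For $|\lambda|\le1$ and real $y$ we have $\max(|y|,|a|)\ge\lambda y+(1-|\lambda|)|a|$ and $1-|\lambda|\ge(1-\lambda^2)/2$. On $\mathscr E_I$ it follows that, for all $(a,\beta)$,
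$$
n\mathbb M_n(a,\beta)\ge\sum_j\lambda_jY_j+\tfrac12S|a|-a\sum_jV_j=n\mathbb M_n(0,\beta_I)+\tfrac12S|a|-a\sum_jV_j .
$$
Thus every minimizer has $a=0$ if $S\ge\nu/3$ and $|\sum_jV_j|<\nu/6$. These two events are independent. The probability of the second is bounded away from zero because $\liminf\nu/\sqrt n>0$. So $\liminf P(\hat a_n=0)>0$.

Nonrandom centering and scaling preserve this atom, which rules out any continuous limit law. □
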